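# Priority Constructions with Polynomially Many Injuries and the Learnability of Decision Trees over Ordered Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a priority construction for $N$ searches over $\{0,\ldots,n\}$, in which a search may receive false information whenever a search of higher priority has guessed too low. The construction needs only $O(N^3\log(Nn))$ stages. We apply it to decision trees over $\{0,\ldots,n-1\}^d$, $d\ge2$, whose nodes compare one coordinate with a constant. Our algorithms are deterministic and use equivalence queries only. We obtain three main results. (1) Trees with $k$ leaves are learnable with $d^{O(\log k)}\log n$ queries, using unions of rectangles as hypotheses. (2) Trees of rank $r$ with $K$ distinct comparisons are learnable with $(Kd)^{O(r)}\log n$ queries, using trees of rank $r$ as hypotheses. (3) If a concept and its complement are unions of $k$ rectangles in total, the concept is learnable with $(kd)^{O(\log^2k)}\log n$ queries. In each case the running time is polynomial in the query bound. We also show that, with unrestricted hypotheses, arbitrary unions of rectangles are polynomial time learnable from equivalence queries if and only if Boolean DNF formulas are.

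## 1 Introduction

Decision trees are usually applied to numerical data, with tests of the form $x_i<c$. Their learning theory is best developed for Boolean data. Ehrenfeucht and Haussler [EH] pac-learn Boolean trees with $k$ leaves on $d$ variables in time $d^{O(\log k)}$, and trees of rank $r$ in time $d^{O(r)}$. The same bounds hold for on-line learning with equivalence queries (Blum [Ba], Simon [Si]; see also [HKSS]). We ask what happens to the on-line bounds when each variable takes $n$ ordered values and the constants in the tests are unknown. An example then has $d\log n$ bits, so the dependence on $n$ should be polynomial in $\log n$.

We first fix the terms. Write $[i,j]$ for $\{i,\ldots,j\}$, and let $X_n=[0,n-1]^d$ with $n,d\ge2$. A *rectangle* is a product of $d$ intervals. A *cut* is a pair $(i,c)$ with $i\in[1,d]$ and $c\in[1,n-1]$. It separates the points with $x_i<c$ from those with $x_i\ge c$. A *decision tree* is a binary tree with a cut at each internal node and a label 0 or 1 at each leaf. Its positive leaves define a union of pairwise-disjoint rectangles. A leaf has *rank* 0. A node whose children have ranks $s$ and $t$ has rank $\max(s,t)$ if $s\ne t$, and rank $s+1$ if $s=t$.

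There are two obvious reductions to the Boolean case. One variable per cut gives $(dn)^{O(r)}$ queries, which is exponential in $\log n$. Writing coordinates in binary gives $(d\log n)^{O(h)}$ queries for a tree of depth $h$. The depth, however, can be $k-1$ even when the rank is 1.

Chen and Maass [CM] learn one rectangle, with rectangles as hypotheses, by running binary searches that tolerate one-sided errors. Chen and Homer [CH] recast this technique as a bounded form of the finite injury priority method. They obtain polynomial time algorithms for unions of rectangles in constant dimension, for unions whose projections on one unknown coordinate are disjoint, and for unions of two disjoint rectangles. Constant dimension was also treated by Bshouty, Goldberg, Goldman and Mathias [BGGM] and by Maass and Warmuth [MW].

Beimel and Kushilevitz [BK] learn decision trees over $X_n$, and all unions of disjoint rectangles, in polynomial time when membership queries are also allowed. With equivalence queries alone, they handle unions of a constant number of rectangles and unions of rectangles that each depend on a constant number of coordinates. Black, Mazumdar, Saha and So [BMSS] study trees and partitions under label queries, when every leaf has its own label. We know of no published algorithm that learns decision trees over $X_n$, of unrestricted depth and dimension, from equivalence queries in time quasi-polynomial in $k$, $d$ and $\log n$.

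Chen and Homer name decision trees as one motivation for their work. They also observe that priorities play only a small part in their constructions, which have at most two priority levels, and they suggest that other algorithms might profit from priority arguments. The obstacle to long chains of priorities is that the number of injuries normally grows exponentially with the length of the chain. In Section 4 we remove this obstacle for searches whose injuries come from one side. Sections 5 and 6 turn the construction into two general theorems about learning algorithms. From them we derive the following results.

1. Trees with $k$ leaves are learnable with $d^{O(\log k)}\log n$ queries, using unions of rectangles as hypotheses (Theorem 7.3).
2. Trees of rank $r$ with $K$ distinct cuts are learnable with $(Kd)^{O(r)}\log n$ queries, using trees of rank $r$ as hypotheses (Theorem 7.1). All three classes of [CH] have constant rank.
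3. If a concept and its complement are unions of $k$ rectangles in total, the concept is learnable with $(kd)^{O(\log^2k)}\log n$ queries (Theorem 8.1). This covers every labelled partition of $X_n$ into $k$ rectangles.

The running times are polynomial in these bounds, and the number of rectangles in a hypothesis is bounded independently of $n$. Up to the constants in the exponents, which we have not optimized, the first two results are the Boolean bounds multiplied by $\log n$. Learning a single cut already takes $\Omega(\log n)$ queries.

Polynomial time is unlikely in the first result, even for $n=2$. See [BFJKMR] for a lower bound for statistical queries and [Va] for cryptographic evidence. Our hypotheses are larger than the targets, so we do not recover the result of [CH] that two disjoint rectangles can be learned with two rectangles. We also do not obtain a quasi-polynomial algorithm for all unions of pairwise-disjoint rectangles. For arbitrary unions, Section 9 shows that polynomial time learning with unrestricted hypotheses is equivalent to the Boolean DNF problem.

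## 2 The Learning Model

We use Angluin's model [A] and identify a concept with its characteristic function. The learner proposes a hypothesis. The environment either accepts it as equal to the target $f$, or returns a *counterexample* (CE), a point $x$ on which it differs from $f$. The CE is positive (a PCE) if $f(x)=1$ and negative (an NCE) otherwise. There are no membership queries. The learner is given the parameters of the class. Logarithms have base 2, and constants hidden by $O(\cdot)$ are absolute unless stated otherwise.

We will run learners on data that may fit no concept in their class. Call a sequence of labelled points a *run* of a deterministic algorithm if each point is misclassified by the hypothesis issued just before it. A *$q$-learner for $\mathbf C$ by $\mathbf H$* is a deterministic algorithm with two properties:

- after every run of length less than $q$, it issues a hypothesis from $\mathbf H$;
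- no run of length $q$ is consistent with a member of $\mathbf C$.

A copy of a $q$-learner *fails* when it receives its $q$-th point.

A concept is *determined by* a set of cuts if it agrees on any two points that none of those cuts separates. A decision tree is determined by the cuts occurring in it.

## 3 The Credit Assignment Problem for Lists

For $i\in[1,d]$ and $w\in[0,n]$, define the *slabs*

$$S(i,w)=\{x\in X_n \mid x_i<w\},\qquad S(d+i,w)=\{x\in X_n\mid x_i\ge n-w\}.$$

We call $e\in[1,2d]$ the *direction* of $S(e,w)$ and $w$ its *width*. Slabs of one direction increase with their width, from $S(e,0)=\emptyset$ to $S(e,n)=X_n$.

Given a class $\mathbf C$, let $LIST_\ell(\mathbf C)$ consist of the following concepts $f$. There are slabs $S_1,\ldots,S_\ell$ and concepts $f_1,\ldots,f_{\ell+1}\in\mathbf C$ such that $f(x)=f_t(x)$, where $t$ is the least index with $x\in S_t$, and $S_{\ell+1}=X_n$. Define

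$$TREE_n(0,\ell)=\{\emptyset,X_n\},\qquad TREE_n(r,\ell)=LIST_\ell\big(TREE_n(r-1,\ell)\big).$$

Since slabs may be empty, these classes increase with $r$ and $\ell$. Every member of $TREE_n(r,\ell)$ is computed by a decision tree of rank at most $r$ with at most $(\ell+1)^r$ leaves.

Suppose we try to learn a list by guessing its slabs and running a learner for $\mathbf C$ on each resulting cell. When the learner for the $j$-th cell fails, there are two possible explanations. The $j$-th slab may be too wide. Alternatively, some earlier slab may be too narrow, and may have let through points that do not belong in this cell. The data reveal neither which explanation holds nor which earlier slab is at fault.

With $N$ widths to find, decreasing them one unit at a time costs up to $Nn$ failures. Nesting the binary searches, so that each restarts whenever an earlier one moves, costs about $(\log n)^N$ failures. We need a bound polynomial in both $N$ and $\log n$.

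## 4 A Priority Construction with Few Injuries

We isolate the problem as a game. An opponent fixes $a_1,\ldots,a_N\in[0,n]$. At each stage we present guesses $\theta_1,\ldots,\theta_N\in[0,n]$. The requirements are

$$R_j:\quad \theta_j=a_j,\qquad j\in[1,N],$$

together with a last requirement $R_{N+1}$ that has no parameter. Their priority is $R_1>R_2>\cdots>R_{N+1}$. We say that $R_j$ is *injured* at a stage if $\theta_l<a_l$ for some $l<j$.

The opponent either stops or names an index $j\in[1,N+1]$, in which case $R_j$ *complains*. The complaint is *legal* if $R_j$ is injured, or if $j\le N$ and $\theta_j>a_j$. We are told only $j$. An injured requirement may therefore complain whatever its own guess is. When all guesses are correct, no complaint is legal.

**Theorem 4.1.** *There is a deterministic strategy, defined on all sequences of complaints, against which every sequence of legal complaints has length less than*

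$$\rho(N,n)=21N^3\lceil\log(N(n+1))\rceil .$$

*Its first $s$ stages take time polynomial in $s$, $N$ and $\log n$.*

The proof uses the weight doubling technique of Littlestone [L], Welzl [W] and Clarkson [Cl], in a form that we will need again in Section 6. Let $U$ be a finite linearly ordered set with positive weights, and let $W$ denote its current total weight.

**Property 4.2.**

*(i) For every integer $g\ge1$ there is a set $G\subseteq U$ with $|G|\le g$ such that every interval of $U$ disjoint from $G$ has weight at most $W/g$. We call $G$ a $g$-grid.*

*(ii) Let $A\subseteq U$ with $|A|\le K$, and let all weights start at 1. Suppose that $p$ times in succession we double the weights in some set that meets $A$ and has weight at most $W/(2K)$. Then $p\le4K\log|U|$.*

**Proof.** (i) For each $t\in[1,g]$, put into $G$ the first element at which the cumulative weight reaches $tW/g$. Across an interval disjoint from $G$, the cumulative weight reaches no new multiple of $W/g$.

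(ii) Assume $p>0$. Some element of $A$ is doubled at least $p/K$ times. Hence

$$2^{p/K}\le|U|\Big(1+\frac1{2K}\Big)^p\le|U|\,e^{p/(2K)}\le|U|\,2^{3p/(4K)},$$

and the bound follows. □

If each doubled set is a union of at most $t$ intervals, then after $p$ doublings the weight is a step function with at most $2pt+1$ steps and values at most $2^p$. A $g$-grid can then be computed in time polynomial in $p$, $t$, $g$ and $\log|U|$.

**Proof of Theorem 4.1.** Let $U=[1,N]\times[0,n]$, ordered lexicographically, with all weights initially 1. The stages are grouped into phases. Only the weights survive from one phase to the next.

**Construction P**

*Start of a phase.* Compute a $2N^2$-grid $G$. For each $j\in[1,N]$, let $G_j=\{c\mid(j,c)\in G\}\cup\{0,n\}$ and set $\theta_j=n$.

*A stage.* Present the guesses, and suppose that $R_j$ complains.

Case (i): $j\le N$ and $\theta_j>0$. Lower $\theta_j$ to the next smaller element of $G_j$. Leave the other guesses unchanged.

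Case (ii): otherwise. For each $l$ with $\theta_l<n$, let $\theta_l^+$ be the next larger element of $G_l$. Double the weights in

$$Z=\{(l,c)\mid\theta_l<n\ \text{ and }\ \theta_l<c<\theta_l^+\}$$

and start a new phase.

**Claim 4.3.** *If all complaints are legal, then every set $Z$ doubled in Case (ii) contains $(l,a_l)$ for some $l$.*

**Proof.** The complaint that ends the phase has $j=N+1$ or $\theta_j=0$. It can be legal only because $R_j$ is injured. So at this stage some $l$ has $\theta_l<a_l$. Take the least such $l$.

Since $\theta_l<a_l\le n$, the guess $\theta_l$ was lowered from $\theta_l^+$ earlier in the phase, in response to a complaint of $R_l$. By the choice of $l$, every $l'<l$ has $\theta_{l'}\ge a_{l'}$ at the end of the phase. Guesses never increase within a phase, so these inequalities held throughout it. Thus $R_l$ was not injured when it complained, and the legality of that complaint gives $\theta_l^+>a_l$. Therefore $\theta_l<a_l<\theta_l^+$. □

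The set $Z$ is a union of at most $N$ intervals disjoint from $G$, so its weight is at most $W/(2N)$. Apply Property 4.2 (ii) with $A=\{(l,a_l)\mid l\in[1,N]\}$ and $K=N$. At most $4N\log(N(n+1))$ phases are completed.

In one phase, Case (i) occurs at most $\sum_j(|G_j|-1)\le2N^2+N$ times, so the phase has at most $4N^2$ complaints. The total is at most

$$4N^2\big(4N\log(N(n+1))+1\big)<\rho(N,n).$$

The time bound follows from the remark after Property 4.2. □

**Remark 4.4.** Learning one rectangle by rectangles is a special case of the game. Take $N=2d$, let the hypothesis be the complement of the slabs $S(j,\theta_j)$, and describe the target by widths $a_j$ in the same way. A PCE lying in $S(j,\theta_j)$ is a legal complaint of $R_j$, and an NCE is a legal complaint of $R_{N+1}$. In this case, solved in [CM], the complaints of $R_1,\ldots,R_N$ are always truthful. Auer's lower bound [Au] for it shows that, for large $n$, the factor $N^3$ in Theorem 4.1 cannot be replaced by $o(N^2/\log N)$.

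## 5 From One Concept to a List of Concepts

**Theorem 5.1.** *Let $\ell\ge1$ and $N=2d\ell$. If there is a $q$-learner for $\mathbf C$ by $\mathbf H$ over $X_n$, then there is a $q'$-learner for $LIST_\ell(\mathbf C)$ by $LIST_N(\mathbf H)$, where*

$$q'=(N+1)\,\rho(N,n)\,q .$$

*It runs at most $(N+1)\rho(N,n)$ copies of the given learner. Its additional work is polynomial in $q'$ and the size of its hypotheses.*

**Corollary 5.2.** *For $r\ge1$ and $N=2d\ell$, there is a $q_r$-learner for $TREE_n(r,\ell)$ by $TREE_n(r,N)$, where $q_r=2\big((N+1)\rho(N,n)\big)^r$. Its running time is polynomial in $q_r$.*

**Proof of Corollary 5.2.** The algorithm that issues $\emptyset$ and then $X_n$ is a 2-learner for $TREE_n(0,\ell)$. Apply Theorem 5.1 $r$ times. The total number of copies created and the number of leaves in a hypothesis are both $O(q_r)$, which gives the time bound. □

**Proof of Theorem 5.1.** Let $e_1,\ldots,e_N$ be the sequence $1,\ldots,2d$ repeated $\ell$ times. A vector $\theta\in[0,n]^N$ partitions $X_n$ into the cells

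$$P_j=S(e_j,\theta_j)\setminus\bigcup_{l<j}S(e_l,\theta_l)\quad(j\le N),\qquad P_{N+1}=X_n\setminus\bigcup_{l\le N}S(e_l,\theta_l).$$

**Learning Algorithm LL**

*Stage $s$.* Obtain $\theta$ from Construction P. Start fresh copies $L_1,\ldots,L_{N+1}$ of the given learner. Repeat the following until some copy fails: issue the hypothesis that agrees on each $P_j$ with the current hypothesis of $L_j$, and pass the CE to the copy whose cell contains it. When $L_j$ fails, report a complaint of $R_j$ to Construction P and go to stage $s+1$.

Every hypothesis belongs to $LIST_N(\mathbf H)$. Every point passed to $L_j$ is misclassified by the current hypothesis of $L_j$, so each copy receives a run.

Suppose that the labels are those of a concept $f\in LIST_\ell(\mathbf C)$ with slabs $S_1,\ldots,S_\ell$. In the $t$-th block of $2d$ indices, take the index $j$ for which $e_j$ is the direction of $S_t$, and let $a_j$ be the width of $S_t$. Let all other $a_j$ be 0. Put $A_j=S(e_j,a_j)$ for $j\le N$, and $A_{N+1}=X_n$. Then each set

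$$D_j=A_j\setminus\bigcup_{l<j}A_l$$

is either empty or a set on which $f$ agrees with a member of $\mathbf C$.

**Claim 5.3.** *Every complaint reported by LL is legal for $a_1,\ldots,a_N$.*

**Proof.** Suppose that a complaint of $R_j$ is not legal. Then $\theta_l\ge a_l$ for all $l<j$, and either $j=N+1$ or $\theta_j\le a_j$. It follows that $P_j\subseteq D_j$. The run of length $q$ received by $L_j$ is therefore consistent with a member of $\mathbf C$, which is impossible. □

By Theorem 4.1, fewer than $\rho(N,n)$ stages are completed. A completed stage uses at most $(N+1)q$ CE's, and an unfinished stage uses fewer. Hence LL receives fewer than $q'$ CE's. □

## 6 From a Small Domain to a Large Domain

The bound in Corollary 5.2 contains a factor $(\log n)^r$. We now reduce it to $\log n$ by running the learner on a domain whose size does not depend on $n$.

Call $\varphi:X_m\to X_n$ *monotone* if $\varphi(y)=(\varphi_1(y_1),\ldots,\varphi_d(y_d))$ with every $\varphi_i$ nondecreasing. A family of classes $\mathbf C_n$ over $X_n$ is *order-invariant* if $f\circ\varphi\in\mathbf C_m$ whenever $f\in\mathbf C_n$ and $\varphi:X_m\to X_n$ is monotone.

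Under a monotone map, the preimage of a slab is a slab and the preimage of a rectangle is a (possibly empty) rectangle. Hence the families $TREE_n(r,\ell)$ are order-invariant, and so are the unions of at most $k$ rectangles.

**Theorem 6.1.** *Let $(\mathbf C_n)$ be order-invariant and let $K\ge1$. Suppose that for some $m$ there is a $q$-learner for $\mathbf C_m$ with $m>2Kdq$. Then, for every $n$, the members of $\mathbf C_n$ that are determined by at most $K$ cuts are learnable with at most $5Kq\log(dn)$ queries. Each hypothesis has the form $h\circ\pi$, where $h$ is a hypothesis of the given learner and $\pi$ is monotone. The time is polynomial in $K$, $d$, $q$, $\log n$, $\log m$ and the running time of that learner.*

**Corollary 6.2.** *Let $r,\ell,K\ge1$ and $b=2d\ell r\lceil\log 2K\rceil$. The members of $TREE_n(r,\ell)$ that are determined by at most $K$ cuts are learnable with at most*

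$$5K\,b^{17r}\log(dn)$$

*queries, in time polynomial in this bound. The hypotheses are decision trees of rank at most $r$ with at most $(2d\ell+1)^r$ leaves.*

**Proof of Corollary 6.2.** Let $N=2d\ell$ and $m=Kb^{18r}$. Then

$$\log(N(m+1))\le\log N+\log2K+18r\log b\le19b^2 .$$

Corollary 5.2 gives a $q$-learner for $TREE_m(r,\ell)$ by $TREE_m(r,N)$ with

$$q\le2\,(42b^4\cdot19b^2)^r<b^{17r}.$$

Thus $2Kdq\le Kbq<m$, and Theorem 6.1 applies. By order-invariance, its hypotheses lie in $TREE_n(r,N)$. □

**Proof of Theorem 6.1.** Let $U$ be the set of all cuts of $X_n$, ordered lexicographically, with all weights initially 1. Let $g=2Kdq$.

**Learning Algorithm LG**

*Stage $s$.* Compute a $g$-grid $G$. For each coordinate $i$, list the cuts of $G$ on that coordinate as $c_{i,1}<\cdots<c_{i,m_i}$, and put $c_{i,0}=0$. Since $m_i\le g<m$, we can define monotone maps $\pi:X_n\to X_m$ and $\sigma:X_m\to X_n$ by

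$$\pi(x)_i=\max\{t\mid c_{i,t}\le x_i\},\qquad\sigma(y)_i=c_{i,\min(y_i,m_i)}.$$

Thus $\sigma(\pi(x))$ is $x$ rounded down to the grid.

Start a fresh copy of the given learner. Whenever it issues $h$, ask an equivalence query for $h\circ\pi$. If the answer is yes, stop. On receiving a CE $x$, pass $\pi(x)$ to the copy with the label of $x$.

When the copy fails, let $Z$ be the set of cuts that separate $x$ from $\sigma(\pi(x))$ for some CE $x$ of this stage. Double the weights in $Z$ and go to stage $s+1$.

Let $f\in\mathbf C_n$ be the target, and let $A$ be a set of at most $K$ cuts that determines it.

**Claim 6.3.** *At the end of every completed stage, $Z$ meets $A$ and has weight at most $W/(2K)$.*

**Proof.** Suppose $Z\cap A=\emptyset$. Then every CE $x$ of the stage satisfies $f(x)=f(\sigma(\pi(x)))$. The copy has therefore received a run of length $q$ consistent with $f\circ\sigma\in\mathbf C_m$, which is impossible.

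For a CE $x$ and a coordinate $i$, the separating cuts are the pairs $(i,c)$ with $\sigma(\pi(x))_i<c\le x_i$. They form an interval of $U$ disjoint from $G$. So $Z$ is a union of at most $dq$ such intervals, and its weight is at most $dq\cdot W/g=W/(2K)$. □

By Property 4.2 (ii), at most $4K\log(dn)$ stages are completed. Each stage asks at most $q$ queries, for a total of at most $q(4K\log(dn)+1)\le5Kq\log(dn)$. The weights are maintained as described after Property 4.2. □

## 7 Decision Trees

**Theorem 7.1.** *Let $r,K\ge1$. Decision trees over $X_n$ of rank at most $r$ with at most $K$ distinct cuts are learnable with $(Kd)^{O(r)}\log n$ equivalence queries, in time $(Kd)^{O(r)}(\log n)^{O(1)}$. The hypotheses are decision trees of rank at most $r$ with at most $(2dK+1)^r$ leaves.*

**Corollary 7.2.** *Fix a constant $c$. The following classes are learnable in polynomial time with $\mathrm{poly}(k,d)\cdot\log n$ equivalence queries, using unions of $\mathrm{poly}(k,d)$ pairwise-disjoint rectangles as hypotheses. The degrees of the polynomials depend on $c$.*

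*(i) Unions of $k$ rectangles in dimension $d\le c$.*

*(ii) Unions of $k$ rectangles, in any dimension, whose projections on some unknown set of $c$ coordinates are pairwise disjoint.*

**Proof of Corollary 7.2.** The rectangles are bounded by at most $2kd$ cuts. Testing the cuts of one coordinate in increasing order locates a point among them by a tree of rank 1. Doing this for $c$ coordinates in turn gives a tree of rank at most $c$. In case (i) the target is constant on each resulting cell. In case (ii) each cell meets at most one of the rectangles, and testing that rectangle raises the rank to at most $c+1$. Apply Theorem 7.1. □

**Proof of Theorem 7.1.** Whenever a node repeats the cut of an ancestor, replace it by the subtree that is actually reached. This does not increase the rank. Afterwards every path has at most $K$ internal nodes, so we may also assume $r\le K$.

We show by induction on $r$ that such a tree lies in $TREE_n(r,K)$. This is clear for rank 0. A node of rank $r\ge1$ has at most one child of rank $r$. Start at the root and follow such children for as long as possible. This path has at most $K$ nodes, and every subtree hanging from it has rank less than $r$. At each node of the path, the side of the cut that leaves the path is a slab; at the last node, choose either side. These slabs and subtrees express the tree as a list over $TREE_n(r-1,K)$.

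Now apply Corollary 6.2 with $\ell=K$, noting that $b=(Kd)^{O(1)}$. □

A tree with $k$ leaves has rank at most $\log k$, so Theorem 7.1 already gives $(kd)^{O(\log k)}\log n$ queries. To remove $k$ from the base, we shorten the lists.

**Theorem 7.3.** *Let $k\ge2$. Decision trees over $X_n$ with at most $k$ leaves are learnable with $d^{O(\log k)}\log n$ equivalence queries, in time $d^{O(\log k)}(\log n)^{O(1)}$. The hypotheses are unions of $d^{O(\log k)}$ rectangles. If $d\ge\log k$, they are decision trees with $d^{O(\log k)}$ leaves.*

**Proof.** We use the classical centroid decomposition of a tree (Spira [Sp]). A geometric form of it, in which a node tests membership in a box, appears in [AMNSW].

**Claim 7.4.** *A decision tree with $k\ge1$ leaves computes a member of $TREE_n(\lfloor\log_{3/2}k\rfloor,2d)$.*

**Proof.** We use induction on $k$, the case $k=1$ being trivial. For $k\ge2$, descend from the root, always to a child with the most leaves, until reaching a node $v$ with at most $2k/3$ leaves. Its parent has more than $2k/3$ leaves, so $v$ has more than $k/3$.

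The points that do not reach $v$ form a union of slabs, one for each proper ancestor of $v$. Slabs of the same direction are nested, so at most $2d$ of them are needed. On these slabs the concept agrees with the tree obtained by replacing the parent of $v$ with the sibling of $v$. Outside them it agrees with the subtree at $v$. Both trees have at most $2k/3$ leaves, and the induction hypothesis applies to each. □

The target is determined by fewer than $k$ cuts. We distinguish two cases.

*Case (i): $d\ge\log k$.* Apply Corollary 6.2 with $r=\lfloor\log_{3/2}k\rfloor$, $\ell=2d$ and $K=k$. Here $b=O(d^2\log^2k)=d^{O(1)}$, and all the stated bounds follow.

*Case (ii): $d<\log k$.* The target is a union of at most $k$ rectangles. We use a simple learner for such unions, which is essentially Blum's algorithm for disjunctions [Bb] with dyadic rectangles as attributes.

Let $m=2^\lambda$. A *dyadic rectangle* of $X_m$ is a product of intervals of the form $[t2^s,(t+1)2^s-1]$. Each point lies in $(\lambda+1)^d$ dyadic rectangles, and each rectangle is a union of at most $(2\lambda)^d$ of them. The learner keeps a collection of dyadic rectangles, initially empty, and issues their union. On a PCE it adds all dyadic rectangles containing the point. On an NCE it removes all those containing the point.

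Fix a representation of the target by at most $k(2\lambda)^d$ dyadic rectangles. None of these is ever removed, and every PCE adds one that was absent. So there are at most $k(2\lambda)^d$ PCE's. Every NCE removes a rectangle that some PCE added, so there are at most $k(2\lambda)^{2d}$ NCE's. We thus have a $q$-learner with $q=3k(2\lambda)^{2d}$, whose hypotheses contain at most $q(\lambda+1)^d$ rectangles.

Let $u=\lceil\log k\rceil\ge2$ and $\lambda=16u^2$. Since $d\le u$,

$$\log(2kdq)\le3+3u+2u(5+2\log u)<16u^2=\log m .$$

Hence Theorem 6.1 applies with $K=k$, and $q=k\cdot2^{O(d\log\log k)}$. For $2\le d<\log k$ we have $d/\log d=O(\log k/\log\log k)$. Therefore $q=d^{O(\log k)}$, as required. □

## 8 Partitions into Rectangles

A partition of $X_n$ into rectangles need not arise from a decision tree, because every cut may pass through one of its parts. We can nevertheless learn such partitions. Rectangles with the same label may even overlap.

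**Theorem 8.1.** *Let $k\ge2$. The concepts $f\subseteq X_n$ such that $f$ and $X_n\setminus f$ are unions of at most $k$ rectangles in total are learnable with $(kd)^{O(\log^2k)}\log n$ equivalence queries, in time polynomial in this bound. The hypotheses are decision trees.*

**Proof.** The $k$ rectangles are bounded by at most $2kd$ cuts. By Theorem 7.1, it suffices to compute $f$ by a tree of rank $O(\log^2k)$ using only these cuts. We adapt the Boolean argument of [EH], with the corners of a rectangle in place of the Boolean cube.

Call the given rectangles positive or negative according to their label, and let $w=\lfloor\log k\rfloor$. For a nonempty rectangle $R$, let $\Phi(R)$ be the number of positive rectangles meeting $R$ times the number of negative rectangles meeting $R$. Then $\Phi(R)=0$ exactly when $f$ is constant on $R$.

**Claim 8.2.** *If $\Phi(R)>0$, then one of the bounding cuts divides $R$ into nonempty rectangles $R'$ and $R''$ with $\Phi(R')\le(1-1/w)\Phi(R)$ and $\Phi(R'')<\Phi(R)$.*

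**Proof.** Choose a corner of $R$ at random, taking the lower or upper endpoint of each side independently with probability $1/2$. The given rectangles cover $X_n$, so one of them, say $B$, contains this corner with probability at least $1/k$.

In each coordinate, the side of $B$ therefore contains either the whole side of $R$ or exactly one of its two endpoints. Each coordinate of the second kind halves the probability, so there are at most $w$ such coordinates. In each of them, a single bounding cut of $B$ separates $B\cap R$ from a nonempty part $R\cap S$ of $R$, where $S$ is a slab.

Let $B'$ be a rectangle with the opposite label that meets $R$. The rectangles $B\cap R$ and $B'\cap R$ are disjoint, so their sides are disjoint in some coordinate. That coordinate is of the second kind, and $B'\cap R$ lies in the corresponding slab.

Consequently one of these slabs, $S$, contains $B'\cap R$ for at least a $1/w$ fraction of the rectangles $B'$ with the opposite label that meet $R$. None of those meets $R'=R\setminus S$, and $B$ does not meet $R''=R\cap S$. □

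Build a tree by applying the claim recursively. Put $\psi(0)=0$ and $\psi(t)=1+\lfloor w\ln t\rfloor$ for $t\ge1$. We show by induction on $\Phi(R)$ that the tree built on $R$ has rank at most $\psi(\Phi(R))$. This is clear when $\Phi(R)=0$. Otherwise, since $1-1/w\le e^{-1/w}$, the subtree on $R'$ has rank at most $\psi(\Phi(R))-1$. The subtree on $R''$ has rank at most $\psi(\Phi(R))$. Hence their parent has rank at most $\psi(\Phi(R))$.

As $\Phi(X_n)\le k^2$, the whole tree has rank $O(\log^2k)$. □

## 9 Arbitrary Unions of Rectangles

Unions of rectangles over $X_2$ are exactly the DNF formulas. We close by showing that, when hypotheses are unrestricted, larger domains add only polynomial overhead. The proof is a prediction-preserving reduction in the sense of [L] and [PW], and it uses hashing modulo primes as in [FKS].

**Theorem 9.1.** *Allow arbitrary Boolean circuits as hypotheses. Then unions of $k$ rectangles over $X_n$ are learnable from equivalence queries in time $\mathrm{poly}(k,d,\log n)$ if and only if $k$-term DNF formulas on $d$ variables are learnable from equivalence queries in time $\mathrm{poly}(k,d)$.*

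**Proof.** One direction is the case $n=2$. For the other, let $L=\lceil\log n\rceil$. An *attribute* is a pair $(i,I)$, where $i\in[1,d]$ and $I$ is a proper dyadic subinterval of $[0,2^L-1]$. Number the attributes by distinct integers in $[1,4dn]$.

For a point $x$, let $A(x)$ be the set of the $dL$ attributes $(i,I)$ with $x_i\in I$. The complement of a nonempty interval in $[0,2^L-1]$ is a union of at most $2L$ proper dyadic intervals. So every nonempty rectangle $B$ has a set $F(B)$ of at most $2dL$ attributes such that

$$x\in B\iff A(x)\cap F(B)=\emptyset .$$

Let $P=2d^2L^2\lceil\log(4dn)\rceil+1$. For each prime $p$ among the first $P$ primes and each residue $c$ modulo $p$, set $z_{p,c}(x)=1$ if some member of $A(x)$ is congruent to $c$ modulo $p$, and $z_{p,c}(x)=0$ otherwise. The vector $z(x)$ is computable in time $\mathrm{poly}(d,\log n)$. Define the terms

$$T_{B,p}=\bigwedge_{\beta\in F(B)}\neg z_{p,\;\beta\bmod p}.$$

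If $x\notin B$, then $A(x)$ and $F(B)$ share an element, and $z(x)$ falsifies every $T_{B,p}$. If $x\in B$, then the product of $|\alpha-\beta|$ over all $\alpha\in A(x)$ and $\beta\in F(B)$ is a positive integer at most $(4dn)^{2d^2L^2}$. It has fewer than $P$ distinct prime factors. One of our primes $p$ therefore does not divide it, and $z(x)$ satisfies $T_{B,p}$.

It follows that a union $f$ of $k$ rectangles equals $D\circ z$ for a DNF formula $D$ with at most $kP$ terms. Run the DNF learner. When it issues $h$, ask a query for $h\circ z$. If the answer is yes, we are done. Otherwise the CE $x$ gives a point $z(x)$ on which $h$ and $D$ differ, and we return that point to the learner. The process ends in time $\mathrm{poly}(k,d,\log n)$. □
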